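# Learning Stationary Sources at the Cost of Their Intrinsic Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanations of scaling laws often start from a small representation of the context, and then count samples as if the learner were given that representation. In supervised learning this step is invalid, because the encoder must also be learned. We show that it is valid for next-token prediction, up to logarithmic factors, when the representation retains information about the following tokens jointly.

Consider any stationary source on $V$ tokens. Suppose some encoder has information density at most $S$ outside an event of probability $\tau$, and discards at most $\eta$ nats about the next $l$ tokens. One learner, given $D$ tokens in independent windows of length $l$, has Approximation Loss $O\big((\eta+\tau+Ve^{S}/D)\log^3(DV)\big)$. It is computationally unrestricted, but needs no knowledge of the encoder and no mixing, smoothness or contraction assumption.

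For a fixed vocabulary of at least eight tokens, each term is necessary up to logarithms, and we obtain minimax laws for context length. For example, take sources with quantization dimension $d$ and excess Bayes Risk $O(l^{-\gamma})$, where $\gamma\ge1$. Up to logarithms, their minimax excess loss is $D^{-2\gamma/(\gamma(d+2)+d)}$, and it is reached at context length $D^{2/(\gamma(d+2)+d)}$.

## 1 Introduction

How much context can a language model use when its training set is finite? Shi et al. (2026) split the loss into **Bayes Risk**, which falls with context length, and **Approximation Loss**, which they argue rises with it. They describe the two parts through a representation of the context, using its **Intrinsic Entropy** and its dimension. From this they infer an optimal context length that grows with the dataset.

Their account of Approximation Loss follows Sharma and Kaplan (2022) and Bahri et al. (2024) in using nearest neighbours in the representation space. A learner, however, sees only tokens. The encoder could be an arbitrary function on $V^l$ contexts, however small its range.

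The same obstacle arises for the information bottleneck. Shwartz-Ziv et al. (2019) proposed that about $e^{I(X;Z)}$ samples suffice for generalization through a representation $Z$. This fails for learned encoders (Hafez-Kolahi et al., 2020), and the repaired bound of Kawaguchi et al. (2023) charges for the encoder separately.

We show that in next-token prediction **the encoder need not be paid for**. Consecutive contexts overlap, so the values of an encoder at consecutive times define a small transition table. If the encoder retains most of the information about the future, this table alone is an accurate language model. Our contributions are:

- **From representations to models.** For any stationary source, an $N$-valued encoder that discards $\eta$ nats about the next $T$ tokens induces a hidden Markov model (HMM) with divergence at most $\eta$ per token on blocks of length $T$ (Theorem 1). At a logarithmic cost, about $NV$ parameters suffice in place of $N^2V$ (Theorem 2).
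- **An oracle inequality.** One computationally unrestricted learner attains the bound in the abstract for all stationary sources and all encoders at once (Theorem 3). For fixed $V\ge8$, no term can be improved by more than logarithmic factors (Theorem 6).
- **Minimax context length laws.** For fixed $V\ge8$, we determine the best loss as a function of context length and dataset size in two classes. For finite intrinsic dimension the bounds match up to logarithms (Theorem 4). For polynomially growing Intrinsic Entropy they match up to constants (Theorem 5).

Appendix D compares these results with earlier work.

## 2 Definitions and Deductions for Language Modeling

### 2.1 Preliminaries

#### 2.1.1 Preliminary: Loss Decomposition

A *source* is a stationary process $(X_t)_{t\in\mathbb Z}$ on a vocabulary $\mathcal V$ of finite size $V\ge2$. It need not be ergodic. Write $X_{a:b}=(X_a,\dots,X_b)$, and let $P^T$ be the law of $X_{1:T}$. Set $h_j=H(X_{j+1}\mid X_{1:j})$, which decreases to $h_\infty$. Logarithms are natural. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

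Fix an even context length $l$ and an integer dataset size $D\ge l\ge2$. A learner receives $\lfloor D/l\rfloor$ independent samples from $P^l$ and returns a law $\hat Q$ on $\mathcal V^l$. As in strided perplexity evaluation, we score the second half of a fresh window:

$$
\mathrm{Loss}=\frac2l\sum_{t=l/2+1}^{l}\mathbb E\big[-\log \hat Q(X_t\mid X_{1:t-1})\big]=R_{Bayes}+L_{Approx},
\qquad R_{Bayes}=\frac2l\sum_{j=l/2}^{l-1}h_j .
$$

The expectation includes the training set. Monotonicity of $h_j$ and the chain rule give

$$
h_l\le R_{Bayes}\le h_{l/2},\qquad 0\le L_{Approx}\le \frac2l\,\mathbb E\,\mathrm{KL}(P^l\|\hat Q). \tag{1}
$$

#### 2.1.2 Preliminary: Intrinsic Space

An *encoder* of *reach* $m\in\{0,1,\dots,\infty\}$ maps the last $m$ tokens $U=X_{1-m:0}$ to a point $Z$ of a standard Borel space. It may use independent randomness. Its **defect** at horizon $T$ is

$$
\eta_T=I(X_{-m:0};X_{1:T}\mid Z)=I(U;X_{1:T}\mid Z)+h_m-h_{m+T}. \tag{2}
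$$

The equality follows from the chain rule and the identity $I(X_{-m};X_{1:T}\mid U)=h_m-h_{m+T}$.

The main case is $m=\infty$, where $\eta_T=H(X_{1:T}\mid Z)-Th_\infty$. This is the total extra loss on the next $T$ tokens when $Z$ replaces the past. It is the usual predictive distortion (Still et al., 2010; Marzen and Crutchfield, 2017).

The encoder has **Intrinsic Entropy at most $S\ge0$ with slack $\tau$** if the law of $Z$ given $U=u$ has a density $g(z\mid u)$ with respect to some fixed probability measure $\nu$, and

$$
\Pr\big[\log g(Z\mid U)>S\big]\le\tau .
$$

Two examples explain this definition.

- An encoder with at most $N$ values has $S=\log N$ and $\tau=0$, using uniform $\nu$.
- Let $Z$ be a hidden vector of covariance $\Sigma$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Let $\nu$ be the Gaussian with the mean and covariance of $Z$. Then $\mathbb E\log g=\frac12\log\det(I+\Sigma/\sigma^2)$, a regularized form of the eigenvalue entropy of Shi et al. Our $S$ is an upper quantile of this same variable $\log g$.

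#### 2.1.3 Preliminary: Outlines

Section 2.2 turns an encoder into a language model, and Section 2.3 gives the learning guarantee. Section 3 deduces the context length laws. Section 4 proves the lower bounds with synthetic sources.

### 2.2 From Intrinsic Space to a Language Model

Apply an $N$-valued encoder at every time $t$, with fresh randomness, and call the output $Z_t$. The *induced HMM* $Q$ starts from the law of $Z_0$. From state $z$, it emits $x$ and moves to $z'$ with probability

$$
\Pr(X_1=x,\ Z_1=z'\mid Z_0=z).
$$

The process $(Z_t,X_t)$ need not be Markov, so this model makes an error at every step. The next theorem shows that these errors do not compound.

**Theorem 1 (Realization).** *For every source, every finite-valued encoder and every $T\ge1$,*

$$
\frac1T\,\mathrm{KL}(P^T\|Q^T)\le\eta_T .
$$

We use the variational bound of Barber and Agakov (2003) in the following form.

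**Lemma 1.** *Let $A,B,Y$ be finite-valued, and let $f\ge0$ satisfy $f(B,Y)>0$ almost surely. Then*

$$
\mathbb E\log\frac{f(B,Y)}{\sum_b\Pr(B=b\mid A)f(b,Y)}\le I(B;Y\mid A).
$$

*Proof.* Let $q(b\mid a,y)$ be the conditional law proportional to $\Pr(b\mid a)f(b,y)$. The ratio equals $q(B\mid A,Y)/\Pr(B\mid A)$. Replacing $q$ by the true posterior can only increase the expected logarithm. ∎

*Proof of Theorem 1.* Let $Q_t(y\mid z)$ be the probability of emitting $y\in\mathcal V^t$ from state $z$. Put

$$
\mathcal L_t=\mathbb E[-\log Q_t(X_{1:t}\mid Z_0)],\qquad \mathcal L_0=0 .
$$

This is finite, since the realized path $(Z_i,X_i)$ almost surely uses only transitions of positive probability. With $A=(Z_0,X_1)$,

$$
Q_t(X_{1:t}\mid Z_0)=\Pr(X_1\mid Z_0)\sum_b\Pr(Z_1=b\mid A)\,Q_{t-1}(X_{2:t}\mid b).
$$

Apply Lemma 1 with $B=Z_1$ and $f(b,y)=Q_{t-1}(y\mid b)$. By stationarity,

$$
\mathcal L_t-\mathcal L_{t-1}\le H(X_1\mid Z_0)+I(Z_1;X_{2:t}\mid Z_0,X_1).
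$$

The first term is $h_m+I(U;X_1\mid Z_0)$. For $t\le T$, the second is at most $I(U;X_{2:T}\mid Z_0,X_1)$, because $Z_1$ is a function of $(U,X_1)$ and fresh randomness. By the chain rule and (2),

$$
\mathcal L_t-\mathcal L_{t-1}\le h_m+I(U;X_{1:T}\mid Z_0)=h_{m+T}+\eta_T .
$$

We also have

$$
H(X_{1:T}\mid Z_0)\ge H(X_{1:T}\mid U)\ge Th_{m+T}. \tag{3}
$$

Discarding the initial state cannot increase divergence. Hence $\mathrm{KL}(P^T\|Q^T)\le\mathcal L_T-H(X_{1:T}\mid Z_0)\le T\eta_T$. ∎

The constant 1 is optimal. For the constant encoder on a Markov chain, $\eta_T=h_0-h_1$ and the divergence is $(T-1)(h_0-h_1)$.

### 2.3 Approximation Loss: an Intrinsic Entropy Perspective

The induced HMM can have $N^2V$ parameters, which would give the wrong scaling exponents. We reduce this number by routing transitions through a few shared hubs.

A *table model* has a finite set of states, a finite set of hubs, and four row-stochastic matrices:

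- an initial law $\pi(z)$;
- an emission table $\mathrm{em}(x\mid z)$;
- a table $\mathrm{up}(w\mid z,x)$ leading to hubs;
- a table $\mathrm{dn}(z'\mid w)$ leading back to states.

It is the HMM with kernel

$$
K(x,z'\mid z)=\mathrm{em}(x\mid z)\sum_w\mathrm{up}(w\mid z,x)\,\mathrm{dn}(z'\mid w).
$$

Its *size* $s$ is the total number of nonzero entries. To *round* it, replace each entry $p$ by $\lceil sDp\rceil$ and renormalize the rows. Then mix the resulting kernel with the uniform law on token–state pairs, giving the latter weight $1/D$. A rounded model inherits the size $s$.

Write $\Lambda=\log(DV)$.

**Theorem 2 (Sparse realization).** *Suppose a source has an encoder with Intrinsic Entropy at most $S$ and slack $\tau$, where $Ve^S\le D$. For every $T\ge1$ there is a rounded table model $Q$ of size at most $CVe^S\Lambda^2$ such that*

$$
\frac1T\,\mathrm{KL}(P^T\|Q^T)\le C\Lambda^3\Big(\eta_T+\tau+\frac1D\Big).
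$$

A Bayesian mixture over these models gives our main result. Put $\Delta_T=2(h_{\lfloor T/2\rfloor}-h_l)$ for $T<l$, and $\Delta_l=0$.

**Theorem 3 (Oracle inequality).** *There is a learner, depending only on $V,l,D$, with the following property. For every source, every $1\le T\le l$, and every encoder with Intrinsic Entropy at most $S$ and slack $\tau$,*

$$
L_{Approx}\le\Delta_T+C\Lambda^3\Big(\eta_T+\tau+\frac{Ve^S}{D}\Big). \tag{4}
$$

*For every encoder with at most $N$ values, the same learner also satisfies*

$$
L_{Approx}\le\Delta_T+6\eta_T+C\,\frac{N^2V\log(NVD)}{D}. \tag{5}
$$

The proofs are in Appendices B and C.

At $T=l$, inequality (4) is the bound in the abstract. Its term $Ve^S/D$ is the usual cost of estimating a next-token law for each of $e^S$ *given* labels. Smaller $T$ corresponds to ignoring distant context, and the learner makes this choice automatically.

For example, fix $V$ and suppose a countable encoder has zero defect, with mass $O(N^{-a})$ outside its $N$ most frequent values. Put half of $\nu$ uniformly on those values and spread the rest over all values. Optimizing (4) over $N$ gives $L_{Approx}=O(D^{-a/(1+a)}\log^3D)$. This is the Zipf learning curve of Hutter (2021), now without observing the features.

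## 3 Deduction: Optimal Context Length

Fix $V\ge8$ and $M\ge1$. We use the following assumptions, where $\gamma,d,\theta>0$.

- **Assumption 1 (Power-law Bayes Risk).** $h_j-h_\infty\le Mj^{-\gamma}$ for all $j\ge1$.
- **Assumption 2 (Intrinsic Dimension at most $d$).** For all integers $N,T\ge1$, some encoder of infinite reach with at most $N$ values has $\eta_T\le MTN^{-2/d}$.
- **Assumption 3 (Growing Intrinsic Entropy).** For all $T\ge1$, some encoder with at most $\exp(MT^\theta)$ values has $\eta_T\le MT^{-\gamma}$.

Assumption 2 says that the defect per token behaves like squared quantization error in $d$ dimensions. For instance, suppose each past $u$ has a point $z(u)\in[0,1]^d$ such that

$$
|\log P(x\mid uv)-\log P(x\mid u'v)|\le L\,\|z(u)-z(u')\|_\infty
$$

for all continuations $v$ and tokens $x$. A partition into cubes and Hoeffding's lemma then give $\eta_T\le2L^2TN^{-2/d}$.

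For a class of sources, define

$$
\mathcal A(l,D)=\inf_{\text{learner}}\ \sup_{\text{source}}L_{Approx},\qquad
\mathcal E(l,D)=\inf_{\text{learner}}\ \sup_{\text{source}}\,(\mathrm{Loss}-h_\infty).
$$

In Theorems 4 and 5 and their proofs, $c,C,D_0$ may depend on $V,M,\gamma,d,\theta$.

### 3.1 Finite Intrinsic Dimension

**Theorem 4.** *Let $d>0$ and $\gamma\ge1$, and consider all sources satisfying Assumptions 1 and 2. Put*

$$
l^*=D^{\frac{2}{\gamma(d+2)+d}},\qquad
\alpha=\frac{2\gamma}{\gamma(d+2)+d},\qquad
F=\min\{l,l^*\}^{\frac d{d+2}}\,D^{-\frac2{d+2}} .
$$

*For $D\ge D_0$ and even $l$ with $8\log_2D\le l\le D$,*

$$
\frac{cF}{\log D}\le\mathcal A(l,D)\le CF\log^3D,
$$

$$
c\Big(l^{-\gamma}+\frac{D^{-\alpha}}{\log D}\Big)\le\mathcal E(l,D)\le C\big(l^{-\gamma}+D^{-\alpha}\log^3D\big).
$$

*Proof of the upper bounds.* In (4), take $T=\min\{l,\lceil l^*\rceil\}$ and the encoder from Assumption 2 with $N=\lceil(TD)^{d/(d+2)}\rceil$. Both $\eta_T$ and $N/D$ are $O(F)$. If $T<l$, then $F=(l^*)^{-\gamma}$, and Assumption 1 gives $\Delta_T=O(F)$. This bounds $\mathcal A$. For $\mathcal E$, use (1) and $F\le(l^*)^{-\gamma}=D^{-\alpha}$. ∎

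Up to logarithms, the minimax Approximation Loss therefore rises as $l^{d/(d+2)}$ until $l^*$, although the dimension is fixed. Beyond $l^*$, more context improves the minimax loss by at most logarithmic factors. In this sense $l^*$ is the optimal context length.

The data exponent satisfies

$$
\frac1\alpha=1+\frac d2+\frac d{2\gamma}.
$$

The first two terms give the classical nonparametric rate. The third is the price of long memory, and it shows that dimension alone does not determine the exponent.

### 3.2 Growing Intrinsic Entropy

Assumption 2 forces $h_j-h_\infty=O((\log j)/j)$. To see this, take $N=\lceil T^{d/2}\rceil$ in

$$
Th_{T-1}\le H(X_{1:T})\le\log N+Th_\infty+\eta_T .
$$

Exponents measured on text are nearer $0.3$ (Cagnetta et al., 2026). Assumption 3 covers this range.

**Theorem 5.** *Let $0<\gamma<1$ and $1-\gamma\le\theta\le1$, and consider all sources satisfying Assumptions 1 and 3. For $D\ge D_0$ and even $2\le l\le D$,*

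$$
c\big(l^{-\gamma}+(\log D)^{-\gamma/\theta}\big)\le\mathcal E(l,D)\le C\big(l^{-\gamma}+(\log D)^{-\gamma/\theta}\big).
$$

*Proof of the upper bound.* Take $T=\min\{l,\lfloor((\log D)/(4M))^{1/\theta}\rfloor\}$. The encoder from Assumption 3 has at most $D^{1/4}$ values. Inequalities (1) and (5) give $\mathrm{Loss}-h_\infty=O(T^{-\gamma}+D^{-1/2}\log D)$. ∎

Here the optimal context length has order $(\log D)^{1/\theta}$. **Context stops improving the minimax rate when its Intrinsic Entropy reaches the order of $\log D$.**

## 4 Proof of Optimality with Synthetic Data

### 4.1 List of Points to Prove

- **Point 1.** Each of the three terms in parentheses in (4) is needed, and sufficiency for the next token alone gives no guarantee (Section 4.3).
- **Point 2.** The lower bounds of Theorem 4 hold (Section 4.4).
- **Point 3.** The lower bound of Theorem 5 holds (Section 4.5).

### 4.2 Construction of Synthetic Data: the Triggered Lookup Source

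Fix $k\ge1$, $q\in(0,1]$, $\beta\in(0,1/2]$, and a table $\phi:\{0,1\}^k\to\{\pm1\}$. A token is a triple $X_t=(a_t,r_t,b_t)$, so eight tokens suffice.

The address bits $a_t$ are uniform and the triggers $r_t$ are Bernoulli$(q)$, all independent. Let $\sigma(t)$ be the last time strictly before $t$ with a trigger. The current address is

$$
y_t=a_{\sigma(t)-k+1:\sigma(t)} .
$$

Given all address bits and triggers, the answers $b_t\in\{\pm1\}$ are independent with means $\beta\phi(y_t)$.

Predicting a fair coin for $b_t$ costs at most $\beta^2$ extra nats, since KL is bounded by $\chi^2$. A predictor that knows $\phi$ and sees $X_{1:j}$ needs to do this only when $\sigma(j+1)<k$. Hence

$$
h_j-h_\infty\le\beta^2\min\{1,e^{q(k-j)}\}, \tag{6}
$$

and $h_j=h_\infty$ when $q=1$ and $j\ge k$. The same fallback bounds the defects of three encoders.

- **E0.** The constant encoder has $\eta_T\le\beta^2$ with reach $0$, and $\eta_T\le T\beta^2$ with infinite reach.
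- **E1.** The encoder $\phi(y_1)$, with infinite reach, has two values. It satisfies $\eta_1=0$ and $\eta_T\le T\beta^2kq$. Indeed, together with $X_{1:t-1}$ it determines $\phi(y_t)$ unless $1\le\sigma(t)<k$, an event of probability at most $kq$.
- **E2.** The encoder $(\phi(y_1),a_{2-k:0})$, with infinite reach, has at most $2^k$ values and zero defect.

We will use a standard two-point bound. Let $\varepsilon$ be a uniform sign, observed only through $n$ conditionally independent signs of mean $\beta\varepsilon$. If $n\beta^2\le1/6$, every estimate $\hat\mu$ satisfies

$$
\mathbb E(\hat\mu-\beta\varepsilon)^2\ge\beta^2/4. \tag{7}
$$

Indeed, the two observation laws have divergence $n\beta\log\frac{1+\beta}{1-\beta}\le3n\beta^2\le\frac12$. By Pinsker's inequality, any guess of $\varepsilon$ is wrong with probability at least $1/4$.

Pinsker's inequality also shows that laws on $\{\pm1\}$ with means $\mu,\mu'$ have divergence at least $(\mu-\mu')^2/2$.

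**Lemma 2.** *Suppose that*

$$
k+1/q\le l/2,\qquad \beta^2\big(2D\,2^{-k}+1/q\big)\le1/24 .
$$

*Then every learner, randomized or not, has $L_{Approx}\ge\beta^2/24$ for some table $\phi$.*

*Proof.* Draw $\phi$ uniformly and fix a test position $t>l/2$. Let $n_t$ count the answers in the training set and the test prefix whose address equals $y_t$.

On average, at most $1/q$ of these share the trigger $\sigma(t)$. Addresses read at different triggers agree with probability $2^{-k}$. This holds even when they overlap, since each of the $k$ equalities constrains a new bit. Therefore

$$
\mathbb En_t\le(D+l)2^{-k}+1/q .
$$

By Markov's inequality, $\Pr(n_t\beta^2>1/6)\le1/4$. Also $\Pr(\sigma(t)<k)=(1-q)^{t-k}\le e^{-1}$. So, with probability at least $1/3$, both $n_t\beta^2\le1/6$ and $\sigma(t)\ge k$.

Condition on all address bits and triggers, in a configuration where this happens. Condition also on all entries of $\phi$ except $\phi(y_t)$. The test prefix contains $y_t$, so the Bayes model predicts $b_t$ with mean $\beta\phi(y_t)$. The learner sees this sign through only $n_t$ answers. By (7), its expected divergence at position $t$ is at least $\beta^2/8$. Multiply by $1/3$ and average over $t$. ∎

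### 4.3 Sharpness of the Oracle Inequality

**Theorem 6.** *Let $V\ge8$ and $2\log_2D+4\le l\le D$. Let $N\ge2$ and $\eta,\tau\in(0,1]$. For every learner, each of the following occurs for some source and encoder.*

1. *The encoder has at most $N$ values, $\eta_l=0$, and $L_{Approx}\ge c\min\{1,N/D\}$.*
2. *The encoder is constant, $\eta_l\le\eta$, and $L_{Approx}\ge c\eta$.*
3. *The encoder has Intrinsic Entropy at most $\log2$ with slack $\tau$, $\eta_l=0$, and $L_{Approx}\ge c\tau$.*
4. *The encoder has two values, $\eta_1=0$, and $L_{Approx}\ge c$.*

*Proof.* Apply Lemma 2 with $q=1$. For part 1, take $k=\lfloor\log_2\min\{N,D\}\rfloor$, $\beta^2=2^k/(72D)$, and E2.

For the other parts take $k=\lceil\log_2D\rceil$, so that any $\beta^2\le1/72$ is allowed. Part 2 uses $\beta^2=\eta/72$ and E0 with reach $0$. Part 4 uses $\beta^2=1/72$ and E1.

For part 3, mix this last source, with weight $\tau$, with a constant sequence whose token has $r=0$. Encode the constant sequence by a special value of $\nu$-mass $1/2$, and use E2 otherwise. Training data for the mixture can be simulated from data for the lookup source, and the first test token reveals the component. The loss is therefore at least $\tau$ times the bound of Lemma 2. ∎

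Part 4 shows that the Predictive Consistency property of Shi et al., which concerns only the next token, does not by itself bound Approximation Loss. The defect must be measured over a longer future.

### 4.4 Lower Bounds for Finite Intrinsic Dimension

Put $\ell=\min\{l,l^*\}$. For large $D$ we have $\ell\ge8\log_2D$. The definition of $F$ gives

$$
F\le\ell^{-\gamma}\le1/\ell,\qquad FD>1,\qquad F/\ell=(FD)^{-2/d}.
$$

For a small constant $c_0>0$, choose

$$
k=\lceil\log_2(FD)\rceil,\qquad q=4/\ell,\qquad\beta^2=c_0F/k .
$$

Then $1\le k\le\log_2D\le\ell/8$. Hence $k+1/q\le l/2$ and $\beta^2(2D2^{-k}+1/q)\le3c_0$. Lemma 2 gives $L_{Approx}\ge cF/\log D$ for some $\phi$.

Every such source belongs to the class when $c_0$ is small. By (6),

$$
h_j-h_\infty\le2c_0\,\ell^{-\gamma}e^{-4j/\ell}\le j^{-\gamma},
$$

which is Assumption 1. For Assumption 2, use E0 when $N=1$ and E2 when $N\ge2^k$. When $2\le N<2^k\le2FD$, the encoder E1 gives

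$$
\eta_T\le T\beta^2kq=4c_0T(FD)^{-2/d}\le TN^{-2/d}.
$$

This proves the lower bound on $\mathcal A$.

For the Bayes Risk, take instead $k=1$, $\phi(a)=(-1)^a$, $q=1/(2l)$ and $\beta^2=c_0l^{-\gamma}$. Inequality (6), E0 and E2 again verify both assumptions.

With probability at least $1/2$ there is no trigger at times $1,\dots,l$. On that event, $\phi(y_{l+1})$ is a uniform sign seen through only $l$ answers, and $l\beta^2\le1/6$. The infinite past determines this sign. Thus (7) gives $h_l-h_\infty\ge\beta^2/16$, and so $\mathcal E\ge cl^{-\gamma}$.

If $l\le l^*$, then $l^{-\gamma}\ge D^{-\alpha}$. If $l\ge l^*$, then $\mathcal E\ge\mathcal A\ge cD^{-\alpha}/\log D$. This completes the proof of Theorem 4. ∎

### 4.5 Lower Bound for Growing Intrinsic Entropy

First we show that $\mathcal E\ge cl^{-\gamma}$. Put $k=\lfloor l^{1-\gamma}\rfloor$ and $p=k/(2l)$, so that $l^{-\gamma}/4\le p\le l^{-\gamma}$. Draw a uniform binary word of length $k$. At each time, independently, emit a blank with probability $1-p$. Otherwise emit the next bit of the word, read cyclically. This source is stationary, and

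$$
h_j-h_\infty=p\log2\cdot\Pr\big(\mathrm{Bin}(j,p)<k\big).
$$

At $j=l$ the probability is at least $1/2$, which gives the desired lower bound.

The waiting time for $k$ non-blank tokens has mean $k/p$. Hence $h_j-h_\infty\le\min\{p,k/j\}\le j^{-\gamma}$, which is Assumption 1. For $T\ge l$, the last $k$ non-blank tokens form an encoder with zero defect and $2^k\le\exp(T^\theta)$ values. For $T<l$, the constant encoder of reach $0$ has defect at most $p\le T^{-\gamma}$. So Assumption 3 holds too.

It remains to show that $\mathcal E\ge c(\log D)^{-\gamma/\theta}$. If $l<2\log_2D+4$, this follows from the first bound, since $\theta\le1$.

Otherwise apply Lemma 2 with $q=1$, $k=\lceil\log_2D\rceil$ and $\beta^2=k^{-\gamma/\theta}/72$. Assumption 1 holds because $h_j-h_\infty$ is at most $k^{-\gamma}$ and vanishes for $j\ge k$. For Assumption 3, use E2 when $T^\theta\ge k$, and E0 with reach $0$ when $T^\theta<k$. This completes the proof of Theorem 5. ∎

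## 5 Conclusion and Discussions

### 5.1 Conclusion

For a stationary source, a representation with small entropy and small predictive defect guarantees that the source can be learned, however complicated the encoder is. This supplies the missing step from Intrinsic Space to Approximation Loss. In the two classes of Section 3, it also determines how much context a dataset can support.

### 5.2 Limitations and Future Work

Our learner averages over all rounded table models and is not efficient. We make no claim about gradient descent. Our minimax rates flatten beyond the optimal context length, so they do not explain the upturn in validation loss observed by Shi et al. We also do not derive their linear relation between entropy and Bayes Risk.

The lower bounds are worst-case statements. Those of Theorem 4 concern Assumption 2, and we have not proved them for the smaller Lipschitz class given as an example. Bound (4) is vacuous when $S$ exceeds $\log D$. Theorem 6 shows that a guarantee in that regime needs structure beyond entropy and defect. The best power of the logarithm in (4) remains open.

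## Appendix A Hubs and Hellinger Distance

The first lemma is a form of the landmark construction of Thorup and Zwick (2005). We prove it using the least-element lists of Cohen (1997).

**Lemma 3 (Hubs).** *Let $(\mathcal W,\rho)$ be a pseudometric space with $n$ points, and put $\lambda=2\log_2(n+1)$. There are sets $\mathcal H(a)\subseteq\mathcal W$, each of size at most $\lambda$, such that every pair $a,b$ has a point $w\in\mathcal H(a)\cap\mathcal H(b)$ with $\rho(b,w)\le2\lambda\rho(a,b)$.*

*Proof.* Order the points uniformly at random. Let $\mathcal H(a)$ consist of the points that are earliest in some closed ball around $a$.

List the points by distance from $a$, breaking ties in a fixed way. The $i$-th can belong to $\mathcal H(a)$ only if it is the earliest of the first $i$. These record events are independent, with probabilities $1/i$. Thus

$$
\mathbb E\,2^{|\mathcal H(a)|}\le\prod_{i\le n}(1+1/i)=n+1 .
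$$

Some ordering therefore has $\sum_a2^{|\mathcal H(a)|}\le n(n+1)$, which gives the size bound.

Fix this ordering and put $\delta=\rho(a,b)$. The closed balls

$$
\mathcal B(a,0)\subseteq\mathcal B(b,\delta)\subseteq\mathcal B(a,2\delta)\subseteq\mathcal B(b,3\delta)\subseteq\cdots
$$

are nested. Their earliest points $w_0,w_1,\dots$ move monotonically in the ordering and lie in $\mathcal H(a)\cup\mathcal H(b)$. Hence $w_i=w_{i+1}$ for some $i$ with $i+1\le2\lambda$. This point belongs to both sets and lies within $2\lambda\delta$ of $b$. ∎

From now on $\rho$ is the Hellinger distance, with $\rho^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. Its square is jointly convex, and is at most both $\mathrm{KL}(p\|p')$ and $\|p-p'\|_1$. We also use the standard reverse inequality (Birgé and Massart, 1998):

$$
p\le\Gamma p'\ \text{pointwise}\quad\Longrightarrow\quad\mathrm{KL}(p\|p')\le(2+\log\Gamma)\,\rho^2(p,p'). \tag{8}
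$$

**Lemma 4.** *Let $W,B,Y$ be finite-valued, with $B\in[N]$. For any laws $\Psi_w$ on the range of $Y$,*

$$
I(B;Y\mid W)\le\big(2+\log(ND)\big)\Big(8\,\mathbb E\rho^2(P_{Y|B,W},\Psi_W)+\frac4D\Big).
$$

*Proof.* Put $\mu_w=(1-1/D)P_{B|W=w}+1/(ND)$. Replacing a marginal by another law increases average divergence, so

$$
I(B;Y\mid W)\le\mathbb E\,\mathrm{KL}(P_{B|Y,W}\|\mu_W).
$$

Apply (8) with $\Gamma=ND$. Since $\rho^2(P_{B|W},\mu_W)\le2/D$, the triangle inequality bounds the right side by

$$
\big(2+\log(ND)\big)\big(2\,\mathbb E\rho^2(P_{B|Y,W},P_{B|W})+4/D\big).
$$

Both $\mathbb E\rho^2(P_{B|Y,W},P_{B|W})$ and $\mathbb E\rho^2(P_{Y|B,W},P_{Y|W})$ equal $\mathbb E\rho^2(P_{BY|W},P_{B|W}\otimes P_{Y|W})$. By the triangle inequality through $\Psi_W$ and convexity, the second is at most $4\,\mathbb E\rho^2(P_{Y|B,W},\Psi_W)$. ∎

## Appendix B Derivation for Sparse Realization

We prove Theorem 2.

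**Step 0. Effect of rounding.** Each row of integers in the rounding procedure sums to at most $sD+s$. Each entry therefore retains at least a fraction $e^{-1/D}$ of its value. Also $1-1/D\ge e^{-2/D}$ for $D\ge2$. For a model with $N'$ states, the rounded initial law and kernel satisfy

$$
\tilde\pi\ge e^{-1/D}\pi,\qquad\tilde K\ge e^{-5/D}K,\qquad\tilde K\ge\frac1{DVN'} . \tag{9}
$$

**Step 1. A finite code.** We discretize the encoder by rejection sampling, as in channel simulation (Harsha et al., 2010). Let $\Psi^T_z$ be the law of $X_{1:T}$ given $Z=z$, so that

$$
\eta_T=\mathbb E\,\mathrm{KL}\big(P_{X_{1:T}|X_{-m:0}}\,\big\|\,\Psi^T_Z\big).
$$

Put $N=\lceil2e^S\log D\rceil$, and draw $z_1,\dots,z_N$ independently from $\nu$. Let $p(u)=\Pr(g(Z\mid u)\le e^S\mid U=u)$. Given $U=u$, define $J\in[N]\cup\{*\}$ as follows.

- If $p(u)<1/2$, output $*$.
- Otherwise accept each index $i$ independently with probability $e^{-S}g(z_i\mid u)\mathbf 1\{g(z_i\mid u)\le e^S\}$. Output the first accepted index, or $*$ if there is none.

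The first case has probability at most $2\tau$. In the second, averaged over the codebook, no index is accepted with probability at most $\exp(-Ne^{-S}/2)\le1/D$.

On success, $z_J$ has the law of $Z$ given $u$, conditioned on an event of probability at least $1/2$. Its expected divergence therefore contributes at most $2\eta_T$. So we can fix a codebook for which

$$
\zeta:=\Pr(J=*)+\mathbb E\Big[\mathbf 1_{J\ne*}\,\mathrm{KL}\big(P_{X_{1:T}|X_{-m:0}}\|\Psi^T_{z_J}\big)\Big]\le2\eta_T+2\tau+\frac1D . \tag{10}
$$

If $\zeta\ge1/2$, the one-state uniform model proves the theorem, since its divergence per token is at most $\log V$. Assume $\zeta<1/2$.

**Step 2. Two descriptions of the same future.** Apply the code at times $0$ and $1$ with independent randomness, giving $J_0$ and $J_1$. Let $G=\{J_0\ne*,\ J_1\ne*\}$, so that $\Pr(G^c)\le2\zeta<1$. Set

$$
A=(J_0,X_1),\qquad B=J_1,\qquad Y=X_{2:T},\qquad\Pi=P_{Y|X_{1-m:1}} .
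$$

Both codes depend only on $X_{1-m:1}$ and independent randomness. Hence $Y$ still has law $\Pi$ given $(X_{1-m:1},J_0,J_1)$.

We define three families of laws.

- For $i\in[N]$, let $\mathrm{em}(\cdot\mid i)$ be the law of the first token under $\Psi^T_{z_i}$.
- For $a=(i,x)$, let $\Psi_a$ be the law of the remaining $T-1$ tokens under $\Psi^T_{z_i}$, given that the first is $x$. Choose it arbitrarily if $x$ has probability zero.
- For $b\in[N]$, let $\Psi_b$ be the law of the first $T-1$ tokens under $\Psi^T_{z_b}$.

We claim that

$$
\mathbb E[\mathbf 1_G\mathrm{KL}(\Pi\|\Psi_B)]\le\zeta,\qquad
\mathbb E[\mathbf 1_G\mathrm{KL}(\Pi\|\Psi_A)]\le\zeta,\qquad
\mathbb E[-\mathbf 1_G\log\mathrm{em}(X_1\mid J_0)]\le h_m+\zeta. \tag{11}
$$

For the first inequality, shift the definition of $\zeta$ by one time step and drop the last future token.

For the others, recall that $J_0$ uses only $U$. By convexity, replacing $X_{-m:0}$ with $U$ in the divergence term of $\zeta$ cannot increase it. The chain rule then gives

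$$
\mathbb E\Big[\mathbf 1_{J_0\ne*}\Big(\mathrm{KL}\big(P_{X_1|U}\|\mathrm{em}(\cdot\mid J_0)\big)+\mathrm{KL}(\Pi\|\Psi_A)\Big)\Big]\le\zeta .
$$

Cross entropy is entropy plus divergence, and $H(X_1\mid U)=h_m$. This proves the last two inequalities with $\mathbf 1_{J_0\ne*}$ in place of $\mathbf 1_G$. Their integrands are nonnegative, so we may restrict to $G$.

**Step 3. Routing through hubs.** Let $\mathcal W$ be the disjoint union of $[N]\times\mathcal V$ and $[N]$, with pseudometric $\rho(\Psi_w,\Psi_{w'})$. Apply Lemma 3. Since $Ve^S\le D$, both $\lambda$ and $\log(ND)$ are $O(\Lambda)$.

On $G$, let $W$ be a common hub of $A$ and $B$ given by the lemma, chosen as a function of $(A,B)$. Write a subscript $G$ for quantities conditioned on $G$. Define

$$
\mathrm{up}(w\mid a)=\Pr\nolimits_G(W=w\mid A=a),\qquad
\mathrm{dn}(b\mid w)=\Pr\nolimits_G(B=b\mid W=w).
$$

The state set is $[N]\cup\{*\}$, and $\pi$ is the law of $J_0$. Fill every row not yet defined with an arbitrary point mass.

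Apart from those rows, $\mathrm{up}(w\mid a)>0$ requires $w\in\mathcal H(a)$, and $\mathrm{dn}(b\mid w)>0$ requires $w\in\mathcal H(b)$. The size is therefore $O(NV\lambda)=O(Ve^S\Lambda^2)$. Let $Q$ be the rounded model.

**Step 4. Information lost at the hubs.** Replacing a marginal by another law, and then using convexity, gives $I_G(W;Y\mid A)\le\mathbb E_G\mathrm{KL}(\Pi\|\Psi_A)$. By (11),

$$
\Pr(G)\,I_G(W;Y\mid A)\le\zeta. \tag{12}
$$

Lemma 3 and the triangle inequality give

$$
\rho(\Pi,\Psi_W)\le(2\lambda+1)\big(\rho(\Pi,\Psi_A)+\rho(\Pi,\Psi_B)\big).
$$

Thus (11) implies $\mathbb E[\mathbf 1_G\rho^2(\Pi,\Psi_W)]\le4(2\lambda+1)^2\zeta$. Under $\Pr_G$, the law of $Y$ given $(B,W)$ is the conditional mean of $\Pi$. Convexity and Lemma 4 yield

$$
\Pr(G)\,I_G(B;Y\mid W)\le\big(2+\log(ND)\big)\Big(32(2\lambda+1)^2\zeta+\frac4D\Big). \tag{13}
$$

**Step 5. The one-step inequality.** Put $\mathcal L_t=\mathbb E[-\log Q_t(X_{1:t}\mid J_0)]$. Fix $1\le t\le T$, and define the positive functions

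$$
f(b,Y)=Q_{t-1}(X_{2:t}\mid b),\qquad\bar f(w,Y)=\sum_b\mathrm{dn}(b\mid w)f(b,Y).
$$

By stationarity,

$$
\mathcal L_t-\mathcal L_{t-1}=\mathbb E\log\frac{f(J_1,Y)}{Q_t(X_{1:t}\mid J_0)} .
$$

Off $G$, keep only the transition from $J_0$ to $J_1$ in the denominator. By (9), the logarithm is at most $\log(DV(N+1))$. On $G$, (9) bounds it by

$$
\frac5D-\log\mathrm{em}(X_1\mid J_0)+\log\frac{f(B,Y)}{\bar f(W,Y)}+\log\frac{\bar f(W,Y)}{\sum_w\mathrm{up}(w\mid A)\bar f(w,Y)} .
$$

Apply Lemma 1 twice under $\Pr_G$. The last two terms have means at most $I_G(B;Y\mid W)$ and $I_G(W;Y\mid A)$. Combining (11), (12) and (13) with $\Pr(G^c)\le2\zeta$ gives

$$
\mathcal L_t-\mathcal L_{t-1}\le h_m+C\Lambda^3(\zeta+1/D).
$$

**Step 6. Global bound.** Inequality (3) also holds for $J_0$, and $\mathrm{KL}(\pi\|\tilde\pi)\le1/D$ by (9). Hence

$$
\mathrm{KL}(P^T\|Q^T)\le\frac1D+\mathcal L_T-H(X_{1:T}\mid J_0)\le T(h_m-h_{m+T})+CT\Lambda^3(\zeta+1/D).
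$$

By (2), $h_m-h_{m+T}\le\eta_T$. Substituting (10) completes the proof. ∎

## Appendix C Derivation for the Oracle Inequality

We prove Theorem 3.

**Step 1. Truncating the context.** For a rounded model $Q$ and $0\le j<l$, define a law $Q^{[j]}$ on $\mathcal V^l$. It predicts each token by running $Q$ from its initial law on the preceding $j$ tokens, or on all preceding tokens if there are fewer. In particular, $Q^{[l-1]}=Q^l$.

Suppose $\mathrm{KL}(P^T\|Q^T)\le T\xi$. We claim that some $j$ satisfies

$$
\frac2l\,\mathrm{KL}(P^l\|Q^{[j]})\le\Delta_T+6\xi . \tag{14}
$$

If $T=l$, take $j=l-1$. Otherwise let $\kappa_i$ be the expected divergence between the conditional laws of token $i+1$ under $P$ and $Q$. Since $\sum_{i<T}\kappa_i\le T\xi$, some $j$ with $\lfloor T/2\rfloor\le j<T$ has $\kappa_j\le2\xi$. By stationarity,

$$
\mathrm{KL}(P^l\|Q^{[j]})=\sum_{i<j}\kappa_i+\sum_{i=j}^{l-1}(\kappa_j+h_j-h_i)\le l\big(3\xi+h_{\lfloor T/2\rfloor}-h_l\big).
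$$

This proves (14).

**Step 2. A prior on models.** A model of size $s$ has at most $s$ states, at most $s$ hubs and at most $s$ rows, and it satisfies $V\le s$. Each nonzero entry is specified by a row, a column and a positive integer at most $sD$. Up to relabeling, there are therefore at most $s^2(s^3D)^s$ rounded models of size $s$.

Give each pair $(Q,j)$ of size $s$ the weight

$$
\frac{2^{-s}}{l\,s^2(s^3D)^s}.
$$

These weights sum to at most one. Normalize them to a prior $\omega$. Since $l\le D$, we have $\log(1/\omega(Q,j))\le Cs\log(sD)$.

**Step 3. The learner.** We use the progressive mixture of Yang and Barron (1999). Put $n=\lfloor D/l\rfloor$. Let $\hat Q_i$ be the posterior predictive law of a window after the first $i$ training windows, under the prior $\omega$ on the laws $Q^{[j]}$. Output

$$
\hat Q=\frac1{n+1}\sum_{i=0}^n\hat Q_i .
$$

The Bayesian mixture on $n+1$ windows dominates $\omega(Q,j)(Q^{[j]})^{\otimes(n+1)}$. Convexity and the chain rule therefore give, for every pair $(Q,j)$,

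$$
\mathbb E\,\mathrm{KL}(P^l\|\hat Q)\le\mathrm{KL}(P^l\|Q^{[j]})+\frac{\log(1/\omega(Q,j))}{n+1}.
$$

Now use (1), (14) and $(n+1)l>D$. Every rounded model of size $s$ with $\mathrm{KL}(P^T\|Q^T)\le T\xi$ yields

$$
L_{Approx}\le\Delta_T+6\xi+\frac{Cs\log(sD)}D . \tag{15}
$$

**Step 4. Choosing the comparison model.** If $Ve^S\le D$, substitute the model of Theorem 2 into (15). It has $s\log(sD)=O(Ve^S\Lambda^3)$, which proves (4). If $Ve^S>D$, the one-state uniform model has $\xi\le\log V$ and $s=2V+2$, and again gives (4).

For (5), write the induced HMM as a table model whose hubs are its states, with $\mathrm{dn}$ the identity. Its size is at most $4N^2V$. By (9), rounding lowers the log-probability of any word of length $T$ by at most $(5T+1)/D$. Theorem 1 therefore allows $\xi=\eta_T+6/D$ in (15). ∎

## Appendix D Related Work

### D.1 Predictive Representations

Exact predictive states can be updated recursively and generate the source (Shalizi and Crutchfield, 2001). This is the classical zero-defect case behind Theorem 1. Huang (2026) likewise derives a one-step Markov property from exact predictive sufficiency.

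Still et al. (2010) and Marzen and Crutchfield (2017) study the trade-off between the size and the distortion of lossy representations. The latter also suggest a connection to data scaling. Theorems 1–3 turn any point on that trade-off into a guarantee for a model and a learner.

### D.2 Approximating Sources by Hidden Markov Models

Building latent-variable models from clustered neural representations is established practice (Liu et al., 2023), and we do not claim the induced HMM as a new construction. Feng and Meng (2026) control rounding errors for positive HMMs through contraction of the filter. Theorem 1 needs no contraction and applies to every stationary source.

The closest analogue we know is the truncation bound for matrix product states (Verstraete and Cirac, 2006), where squared errors at successive cuts add. That bound concerns Euclidean distance and signed matrices. Ours concerns cross entropy and a single time-homogeneous stochastic model.

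### D.3 Learning Sources with Long Memory

Sharan et al. (2018) bound the excess Bayes Risk of a window by the past–future information divided by the window length. Learning the resulting Markov model costs a number of samples exponential in that length. Han et al. (2024) obtain rates of order $(N^2+NV)/D$, up to logarithms, from a single trajectory when the source is exactly an $N$-state HMM. Wieck-Sosa and Shalizi (2026) derive rates for generative models built on predictive states.

Theorem 3 assumes neither a model class for the source nor a function class for the encoder, and its bound is linear in the defect. We know of no earlier guarantee with these properties.

### D.4 Related Theories for Scaling Laws

Manifold arguments (Sharma and Kaplan, 2022; Bahri et al., 2024; Shi et al., 2026) and Zipf arguments (Hutter, 2021) work in a given feature space. Theorem 3 removes the need to observe that space. Cagnetta et al. (2026) predict data exponents from entropy decay and pairwise correlations, under a hypothesis of fast learning within the usable context. Theorems 4 and 5 address the complementary minimax question, with the cost of learning inside the context included.
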